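\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Ce}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{Limits of Restricted Isometry and Mutual Coherence\\ for Compressive Phase Retrieval Via Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifting turns $N$ squared magnitudes of a signal in $\Ce^n$ into $N$ linear measurements of an $n\times n$ matrix. The original guarantees for compressive phase retrieval via lifting assume that the lifted operator has the restricted isometry property (RIP), its $\ell_1$ analogue (RIP-1), or small mutual coherence. We determine what these assumptions cost when the measurement vectors may be chosen freely. For $2\le s\le n$, the RIP constant on $s$-sparse matrices is at least $s/(s+2)$, however large $N$ is. We therefore allow arbitrary weights on the matrix entries. For a fixed isometry constant $\eps$ and $n\ge s^4$, the least number of measurements is then $\Theta(s^3\log n/\log s)$ for RIP, and $\Theta(s^2\log n)$ for RIP-1 when $\eps<1/3$. In the same range the coherence condition needs $\Omega(s^4\log n/\log s)$ measurements. This is sharp up to a factor $\log s$, and up to a constant when $n$ is polynomial in $s$. For a $k$-sparse signal, the three conditions thus cost $k^6$, $k^4$ and $k^8$ measurements up to logarithmic factors, even for the best design.
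\end{abstract}

\section{Introduction}

A sparse vector can be identified from an underdetermined linear model $y=Ax$, where $A\in\Ce^{N\times n}$. Compressive sensing (CS) offers three standard conditions under which this is possible: the restricted isometry property \citep{Candes08}, its $\ell_1$ analogue \citep{BGIKS}, and small mutual coherence \citep{DE}. For sparsity $s$, the first two can be met with $O(s\log n)$ measurements and the third with $O(s^2\log n)$.

In compressive phase retrieval one observes only $b_i=|(Ax)_i|^2$, $i=1,\dots,N$. These numbers depend linearly on $xx^H$, through the \emph{lifted operator}
\[
B(X)=\operatorname{diag}(AXA^H).
\]
\citet{OYDS} proposed to recover a $k$-sparse $x$ from the semidefinite program
\begin{equation}\label{eq:cprl}
\min_X\ \Tr X+\lambda\|X\|_1\quad\text{subject to}\quad B(X)=b,\quad X\succeq0,
\end{equation}
called compressive phase retrieval via lifting (CPRL). Their guarantees impose each of the three conditions on $B$, at a sparsity level $s$ of order $k^2$. They did not determine which matrices $A$ meet the conditions. Gaussian matrices are known to behave badly, but a better design might exist. This paper addresses the following question: \emph{How many measurements does each condition require when $A$ is chosen in the best possible way?}

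For the two isometry conditions as originally stated, the answer is short. No lifted operator satisfies them with a fixed constant $\eps<1$ once $s$ is large, and the RIP hypothesis of the error bound in \citet[Theorem~8]{OYDS} never holds for $n\ge2$ (Theorems~\ref{thm:plain} and~\ref{thm:plain1}). This obstruction concerns only the relative scale of diagonal and off-diagonal entries. We remove it by allowing an arbitrary positive weight on every entry of $X$.

Our main contribution is a set of lower bounds that hold for every $A$ and all weights, together with constructions that attain them. For $s\ge2$, $n\ge s^4$ and a fixed small $\eps$, the least number of measurements has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Condition & General linear map & Lifted operator & Theorems\\
\hline
Weighted RIP & $s\log n$ & $s^3\log n/\log s$ & \ref{thm:riplow}, \ref{thm:ripup}\\
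Weighted RIP-1 & $s\log n$ & $s^2\log n$ & \ref{thm:rip1low}, \ref{thm:rip1up}\\
Coherence, $n\le s^{O(1)}$ & $s^2$ & $s^4$ & \ref{thm:welch}, \ref{thm:cohup}\\
\hline
\end{tabular}
\end{center}
The RIP result holds for every fixed $\eps<1$. The RIP-1 result holds for $\eps<1/3$, and up to a factor $\log s$ for every fixed $\eps<1$. The coherence result comes from a Welch-type bound with $N^{-1/4}$ in place of $N^{-1/2}$.

These are bounds on the three conditions, and they do not say that \eqref{eq:cprl} fails. They show that a guarantee based on one of the conditions, with $\eps$ fixed, cannot approach the $O(k^2\log n)$ measurements known to suffice for CPRL.

\subsection{Background}

\citet{CSV} pointed out that Gaussian lifted operators lack the usual RIP on low-rank matrices. \citet[Remark~2]{LV} observed that their mutual coherence is of constant order. Using a dual certificate instead, they showed that $O(k^2\log n)$ real Gaussian measurements suffice for CPRL with a suitable $\lambda$. They and \citet{Oymak} also proved nearly quadratic lower bounds for such programs. \citet{CCG} obtained recovery of $s$-sparse matrices from $O(s\log(n^2/s))$ measurements through a mixed $\ell_2/\ell_1$ isometry for a debiased operator. These results concern particular random ensembles. The same is true of \citet{FJ}, who treat the transposed structure in which the columns are rank-one matrices. Gaps between isometry conditions and recovery in linear CS are studied by \citet{DLR}.

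The strongest earlier bounds that we know to apply to every $A$ come from linear CS. They are linear in $s$ for RIP-1 \citep[see][]{AGR} and quadratic for coherence \citep{Welch,Alon}. For RIP they are quadratic, because $B$ acts on diagonal matrices as a nonnegative matrix \citep{Chandar,NN,AGMS}. Each exponent is raised here to its true value. We know of no earlier design satisfying the conditions in the compressive regime.

Several of our tools are adapted from this literature. The pigeonhole argument on column patterns in Lemma~\ref{lem:count} follows \citet{Chandar} and \citet{NN}. That RIP-1 forces nearly disjoint columns appears in \citet{IR}, and the passage from expansion to RIP-1 is due to \citet{BGIKS}. Measurement matrices built from codes go back to \citet{KS} and \citet{DeVore}. The order $s^3\log n/\log s$ also occurs as a lower bound for $(2,s)$-cover-free families \citep{SWZ}, a Boolean relative of our problem.

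\section{The Lifted Operator}

Throughout, $n\ge2$, $2\le s\le n$ and $0<\eps<1$, and we put
\[
\kappa=\frac{1+\eps}{1-\eps}.
\]
Matrix norms are entrywise, and $\circ$ is the entrywise product. We write $X=X_d+X_o$ for the diagonal and off-diagonal parts of $X$. Logarithms are natural. Constants are absolute unless they carry a subscript $\eps$. The symbol $1\pm\delta$ stands for a number in $[1-\delta,1+\delta]$.

Let $u_1,\dots,u_n\in\Ce^N$ be the columns of $A$. Then
\[
B(X)=\sum_{j,l}X_{jl}\,c_{jl},\qquad c_{jl}=u_j\circ\bar u_l .
\]
The columns $c_{jl}$ cannot be designed independently, since
\begin{equation}\label{eq:id}
\langle c_{jj},c_{ll}\rangle=\|c_{jl}\|_2^2 .
\end{equation}
Thus two diagonal columns are nearly orthogonal only if the corresponding off-diagonal column is short.

\begin{df}[Weighted RIP and RIP-1]\label{df:rip}
Let $p\in\{1,2\}$. The operator $B$ is weighted $(\eps,s)$-RIP-$p$ if there is a symmetric matrix $\omega$ with positive entries such that
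\[
(1-\eps)\|\omega\circ X\|_p^p\le\|B(X)\|_p^p\le(1+\eps)\|\omega\circ X\|_p^p
\]
for all Hermitian $X$ with $\|X\|_0\le s$. We write RIP for RIP-2, and say unweighted if all $\omega_{jl}=1$.
\end{df}

The conditions of \citet{OYDS} are the unweighted ones, with strict inequalities. Their uniqueness proofs use only that $B$ annihilates no sparse Hermitian matrix, so they remain valid with weights. The weighted property forces $u_j\ne0$, and it is preserved when the $u_j$ are multiplied by positive numbers. In lower bounds for it we may therefore normalize the $u_j$ as we please.

\begin{df}[Coherence Condition]
The mutual coherence $\mu(B)$ is the maximum of
\[
\frac{|\langle c_{jl},c_{j'l'}\rangle|}{\|c_{jl}\|_2\|c_{j'l'}\|_2}
\]
over ordered pairs $(j,l)\ne(j',l')$, with $\mu(B)=1$ if some $c_{jl}$ vanishes. The coherence condition of order $s$ is $s<\frac12(1+1/\mu(B))$, that is, $\mu(B)<1/(2s-1)$.
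\end{df}

For a $k$-sparse signal, the recovery guarantees of \citet{OYDS} use the isometry conditions with $s=2k^2$ and the coherence condition with $s=k^2$.

\begin{ex}[Gaussian Measurements]\label{ex:gauss}
For a standard complex Gaussian vector $a$ and a Hermitian $X$,
\[
\E(a^HXa)^2=\|X\|_2^2+(\Tr X)^2 .
\]
On $s$-sparse matrices this ranges from $\|X\|_2^2$ to $(s+1)\|X\|_2^2$. Hence, for a suitably scaled Gaussian $A$ with $n$ fixed and $N\to\infty$, the unweighted RIP constant tends to $s/(s+2)$. The correlation between $c_{11}$ and $c_{22}$ tends to $1/2$.
\end{ex}

Our isometry lower bounds test $B$ only on diagonal matrices and on matrices supported on one row and the matching column.

\begin{lem}[Restriction to One Row]\label{lem:star}
Let $B$ be weighted $(\eps,s)$-RIP-$p$. Put $\beta_1=2/\pi$ and $\beta_2=1$. If $z\in\Ce^n$, $z_j=0$ and $\|z\|_0\le s/2$, then
\[
\beta_p\Big\|\sum_l z_lc_{jl}\Big\|_p^p=(1\pm\eps)\sum_l\omega_{jl}^p|z_l|^p .
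\]
Consequently,
\begin{equation}\label{eq:star}
\kappa^{-1}\sum_l|z_l|^p\|c_{jl}\|_p^p\le\Big\|\sum_l z_lc_{jl}\Big\|_p^p\le\kappa\sum_l|z_l|^p\|c_{jl}\|_p^p .
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Let $X_{jl}=e^{\ii\theta}z_l$ and $X_{lj}=\overline{X_{jl}}$ for all $l$, with zeros elsewhere. Then $\|\omega\circ X\|_p^p=2\sum_l\omega_{jl}^p|z_l|^p$ and $B(X)=2\re(e^{\ii\theta}\sum_lz_lc_{jl})$. The mean of $|2\re(e^{\ii\theta}y)|^p$ over $\theta$ is $2\beta_p|y|^p$, which gives the first claim. In particular $\beta_p\|c_{jl}\|_p^p=(1\pm\eps)\omega_{jl}^p$, and \eqref{eq:star} follows.
\end{proof}

\section{A Two-Block Design}\label{sec:design}

Identity \eqref{eq:id} suggests measuring $X_d$ and $X_o$ at different scales. We use sparse rows $A_1$ for the diagonal and weak dense rows $A_2$ for the rest:
\begin{equation}\label{eq:two}
A=\begin{bmatrix}A_1\\ \gamma^{1/4}A_2\end{bmatrix},\qquad
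\|B(X)\|_2^2=\|B_1(X)\|_2^2+\gamma\|B_2(X)\|_2^2 .
\end{equation}
Here $0<\gamma<1$, and $B_1,B_2$ are the lifted operators of the two blocks.

\subsection{The Dense Block}

\begin{lem}[Random Phases]\label{lem:dense}
Let $0<\nu,\delta<1$.
\begin{enumerate}
\item[(a)] There is an $A_2$ with $O(\nu^{-2}\log n)$ rows for which all $c_{jj}$ equal one vector $c_0$, and $c_0$ and the $c_{jl}$, $j\ne l$, are unit vectors with pairwise inner products at most $\nu$ in modulus.
\item[(b)] There is an $A_2$ with $O(\delta^{-2}\min\{s^2\log n,\ s\log^4n\})$ rows such that, whenever $\|X\|_0\le s$,
\[
\|B_2(X)\|_2^2=(1\pm\delta)\big(\|X_o\|_2^2+|\Tr X|^2\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Take $M$ rows with entries $M^{-1/4}e^{\ii\phi_{ij}}$, where the phases are independent and uniform. The functions $1$ and $e^{\ii(\phi_j-\phi_l)}$, $j\ne l$, are distinct characters of the torus. So each inner product in (a) is an average of $M$ independent centered variables of modulus one. Hoeffding's inequality and a union bound prove (a).

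We have $B_2(X)=(\Tr X)c_0+\sum_{j\ne l}X_{jl}c_{jl}$, with at most $s$ nonzero coefficients. Part (a) with $\nu=\delta/s$ and Gershgorin's theorem give the first bound in (b). The second follows from \citet[Theorem~12.31]{FR}: if $P$ orthonormal functions bounded by one are sampled at $M\ge C\delta^{-2}s\log^4P$ independent points, then with positive probability the sample matrix divided by $\sqrt M$ preserves the squared norms of all $s$-sparse vectors within $1\pm\delta$.
\end{proof}

\subsection{The Code Block}

Given maps $h_1,\dots,h_d:\{1,\dots,n\}\to\{1,\dots,Q\}$, let $A_1$ have $dQ$ rows, indexed by pairs $(t,a)$. Its entry in row $(t,a)$ and column $j$ is $d^{-1/4}$ if $h_t(j)=a$, and zero otherwise. For a set $V$ of indices, let the \emph{agreement} $\ag(V)$ be the number of $t$ for which $h_t$ is constant on $V$. The columns of $B_1$ satisfy
\begin{equation}\label{eq:gram}
\langle c_{jl},c_{j'l'}\rangle=\ag(\{j,l,j',l'\})/d .
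\end{equation}
The next lemma shows that this block can be made almost insensitive to sparse off-diagonal matrices.

\begin{lem}[Off-Diagonal Leakage]\label{lem:code}
Let $Q\ge3$ be an integer, $\Lambda=\lceil\log n/\log Q\rceil$ and $d=Q^2\Lambda$. There are maps $h_1,\dots,h_d$ such that
\[
\|B_1(X)\|_2^2\le\frac CQ\|X\|_2^2
\]
for every $X\in\Ce^{n\times n}$ with zero diagonal and $\|X\|_0\le Q$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Columns can be deleted afterwards, so assume $n=Q^\Lambda$. Choose all values $h_t(j)$ independently and uniformly. Then $\ag(V)$ is binomial with mean $\Lambda Q^{3-|V|}$. A binomial variable with mean $m$ is at least $y\ge m$ with probability at most $(em/y)^y$. Hence, except with probability at most $3n^{-6}$,
\begin{equation}\label{eq:ag}
\ag(V)\le
\begin{cases}
10Q\Lambda&\text{if }|V|=2,\\
10\Lambda\log Q&\text{if }|V|=3,\\
10\Lambda&\text{if }|V|=4.
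\end{cases}
\end{equation}
These bounds alone would lose a factor $\log Q$. To avoid the loss, put $u=\lceil\sqrt Q\rceil$. We claim that the following holds for a constant $C_1\ge20$, except with probability at most $n^{-2Q}$.
\begin{itemize}
\item[$(*)$] For every $j$ and every set $S\not\ni j$ with $|S|\le Q$, fewer than $u$ elements $l\in S$ have
$R_l:=\sum_{l'\in S}\ag(\{j,l,l'\})>C_1Q\Lambda$.
\end{itemize}

Fix $j$, $S$ and $U\subseteq S$ with $|U|=u$. The events $h_t(l)=h_t(j)$, for $l\in S$ and $t\le d$, are independent and have probability $1/Q$. Let $Y_t$ and $Y_t'$ count those that occur with $l\in S$ and $l\in U$, respectively. Put $\zeta_t=Y_tY_t'/u$. Then
\[
\frac1u\sum_{l\in U}R_l=\sum_t\zeta_t,\qquad \zeta_t\le\min\{Y_t,\,Y_t^2/u\}.
\]
Let $\theta=(\log Q)/8$ and suppose $Y_t=v\ge1$. If $v\le Q^{1/5}$, then $\theta\zeta_t\le Q^{-1/10}(\log Q)/8\le1$. Otherwise $\theta\zeta_t\le\frac58v\log v$. In both cases $e^{\theta\zeta_t}\le e\,v^{5v/8}$. Given $h_t(l)=h_t(j)$ for one specified $l\in U$, the probability that $Y_t=v$ is at most $1/(v-1)!$. Writing $Y'_t$ as a sum of $u$ indicators, we obtain
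\[
\E\big[\zeta_te^{\theta\zeta_t}\big]\le\frac1Q\sum_{v\ge1}\frac{e\,v^{1+5v/8}}{(v-1)!}=:\frac{C_0}{Q},
\]
and the series converges. Since $e^x\le1+xe^x$, it follows that $\E e^{\theta\zeta_t}\le e^{\theta C_0/Q}$. With $C_1=C_0+40$, Markov's inequality gives
\[
\Pr\Big[\sum_t\zeta_t>C_1Q\Lambda\Big]\le e^{-40\theta Q\Lambda}=n^{-5Q}.
\]
There are at most $n^{3Q}$ triples $(j,S,U)$, which proves the claim. Fix maps satisfying \eqref{eq:ag} and $(*)$.

For each $j$, consider the form $F_j(z)=\sum_{l,l'\ne j}z_lz_{l'}\ag(\{j,l,l'\})$, which is positive semidefinite by \eqref{eq:gram}. Let $z$ be real with support $S\not\ni j$, $|S|\le Q$. Write $z=z'+z''$, where $z'$ is the restriction to the exceptional elements in $(*)$. On the support of $z'$, the matrix of $F_j$ has row sums at most $10Q\Lambda+10\sqrt Q\,\Lambda\log Q\le20Q\Lambda$. On the support of $z''$, its row sums are at most $C_1Q\Lambda$. Therefore
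\[
F_j(z)\le2F_j(z')+2F_j(z'')\le2C_1Q\Lambda\|z\|_2^2 .
\]

Finally, for an unordered pair $f=\{j,l\}$ put $y_f=|X_{jl}|+|X_{lj}|$. Then $\|y\|_0\le Q$ and $\|y\|_2^2\le2\|X\|_2^2$, and \eqref{eq:gram} gives
\[
d\,\|B_1(X)\|_2^2\le\sum_{f,f'}y_fy_{f'}\ag(f\cup f').
\]
Terms with $f\cap f'=\emptyset$ contribute at most $10\Lambda\|y\|_1^2\le10Q\Lambda\|y\|_2^2$. The other terms contribute at most $\sum_jF_j\big((y_{\{j,l\}})_{l\ne j}\big)\le4C_1Q\Lambda\|y\|_2^2$. Dividing by $d=Q^2\Lambda$ completes the proof.
\end{proof}

\section{Analysis}

We treat RIP, RIP-1 and mutual coherence in turn. In each case the lower bound for arbitrary $A$ comes first and the construction second.

\subsection{Analysis of RIP}

Without weights, no design improves on Example~\ref{ex:gauss}.

\begin{thm}[Unweighted RIP]\label{thm:plain}
If $B$ is unweighted $(\eps,s)$-RIP, then $\eps\ge s/(s+2)$.
\end{thm}

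\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Put $G_{jl}=\langle c_{jj},c_{ll}\rangle$. For $j\ne l$, \eqref{eq:id} and Lemma~\ref{lem:star} give $G_{jl}\ge1-\eps$. Since $\|c_{jj}-c_{ll}\|_2^2\ge2(1-\eps)$, we also have $G_{jj}+G_{ll}\ge4(1-\eps)$. Hence, for a set $S$ of size $s$,
\[
(1+\eps)s\ge\Big\|\sum_{j\in S}c_{jj}\Big\|_2^2\ge(1-\eps)\big(s(s-1)+2s\big).
\]
Thus $\kappa\ge s+1$, which is the claim.
\end{proof}

Already $s=2$ forces $\eps\ge1/2$, whereas \citet[Theorem~8]{OYDS} assume $\eps<1/(1+\sqrt2)$. The weighted case rests on the following lemma about nonnegative matrices. Hypothesis (a) forces most columns to be concentrated on few entries, and hypothesis (b) limits how much of this mass many columns can share.

\begin{lem}[Counting Column Patterns]\label{lem:count}
Let $p\in\{1,2\}$, let $2\le m\le n$ be an integer, let $1\le K\le m$, and put $r=m/K$. Let $(w_{ij})$ be a nonnegative $N\times n$ matrix whose columns $w_j$ have unit $\ell_2$-norm and whose entries are colored with at most four colors. For a set $S$ of columns, let $T(S)$ be the set of rows in which they all have the same color. Suppose that, whenever $1\le|S|\le m$,
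\[
\text{\rm(a)}\quad\Big\|\sum_{j\in S}w_j\Big\|_2^2\le K|S|,
\qquad\qquad
\text{\rm(b)}\quad\sum_{i\in T(S)}\min_{j\in S}w_{ij}^2\le\Big(\frac K{|S|}\Big)^p .
\]
Then, with $H=m$ for $p=1$ and $H=2K$ for $p=2$,
\begin{equation}\label{eq:c1}
N\ge\min\Big\{\frac{3n}{16H},\ \frac{r^{p+1}}{32}\Big\}.
\end{equation}
If $r\ge10$, then also
\begin{equation}\label{eq:c2}
N\ge\frac{r^{p+1}}{80}\Big(\frac{\log n}{\log(em)}-4\Big).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Averaging (a) over all sets of size $m$ shows that the mean of $\langle w_j,w_l\rangle$ over $j\ne l$ is at most $(K-1)/(m-1)\le1/r$. Hence $\|\sum_jw_j\|_2^2\le2n^2/r$, and by Cauchy--Schwarz $\sum_{i,j}w_{ij}\le n\sqrt{2N/r}$. Put
\[
\tau^2=\frac r{32N}.
\]
Call an entry \emph{heavy} if $w_{ij}\ge\tau$, and call $w_{ij}^2$ its mass. The entries that are not heavy have total mass at most $\tau\sum_{i,j}w_{ij}\le n/4$. So the heavy entries have total mass at least $3n/4$. Moreover, at least $n/2$ columns have heavy mass at least $1/2$. Call these columns \emph{good}.

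If $\tau^2\le r^{-p}$, then $N\ge r^{p+1}/32$. Otherwise (b) shows that each row has fewer than $m$ heavy entries of each color, and that the $v$th largest of them has mass at most $\min\{1,(K/v)^p\}$. These bounds sum to at most $H$, so $3n/4\le4HN$. This proves \eqref{eq:c1}.

Now let $r\ge10$ and $L=\lfloor r^p/5\rfloor\ge r^p/10$. Divide the rows into $L$ groups, each of size at most $g=\lceil N/L\rceil$. Place $\lfloor w_{ij}^2/\tau^2\rfloor$ tokens on entry $(i,j)$. A good column carries at least $1/(4\tau^2)$ tokens. So within some group it carries at least
\[
t=\Big\lceil\frac1{4L\tau^2}\Big\rceil=\Big\lceil\frac{8N}{Lr}\Big\rceil
\]
tokens. Select $t$ of these, and call the multiset of their (row, color) pairs the \emph{pattern} of the column. Since $g/t\le r/8+1$, the number of possible patterns is at most
\[
L\binom{4g+t-1}{t}\le L\big(e(4g/t+1)\big)^t\le L(er)^t .
\]
If a set $S$ of $m$ columns shared a pattern, then
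\[
\sum_{i\in T(S)}\min_{j\in S}w_{ij}^2\ge t\tau^2\ge\frac1{4L}>r^{-p},
\]
contrary to (b). Therefore $n\le2mL(er)^t\le(em)^{t+3}$. As $t\le1+80N/r^{p+1}$, this gives \eqref{eq:c2}.
\end{proof}

\begin{thm}[Cubic Lower Bound for RIP]\label{thm:riplow}
If $B$ is weighted $(\eps,s)$-RIP, then
\[
N\ge\min\Big\{\frac n{32\kappa},\Big(\frac s{20\kappa}\Big)^3\Big\}
\qquad\text{and}\qquad
N\ge c_\eps\min\Big\{n,\ \frac{s^3\log n}{\log s}\Big\}.
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:riplow}]
Normalize so that $\|c_{jj}\|_2=1$. Put $w_j=c_{jj}$, so that $w_{ij}=|A_{ij}|^2$. Color entry $(i,j)$ by a closed quadrant of $\Ce$ containing $A_{ij}$. Let $m=\lfloor s/2\rfloor+1$, $K=3\kappa$ and $r=m/K\ge s/(6\kappa)$.

Let $|S|\le m$. The RIP on diagonal matrices and \eqref{eq:id} give
\begin{equation}\label{eq:diag}
\sum_{j,l\in S}\|c_{jl}\|_2^2=\Big\|\sum_{j\in S}c_{jj}\Big\|_2^2\le\kappa|S|,
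\end{equation}
which implies (a). Apply \eqref{eq:star} to each $j\in S$, sum over $j$, and use \eqref{eq:diag}. The result is
\begin{equation}\label{eq:key}
\sum_{j\in S}\Big\|\sum_{l\in S\setminus\{j\}}c_{jl}\Big\|_2^2\le\kappa^2|S| .
\end{equation}
Let $i\in T(S)$ and $y_i=\min_{j\in S}w_{ij}$. Projecting onto the bisector of the common quadrant gives
\[
\Big|\sum_{l\in S\setminus\{j\}}c_{jl}(i)\Big|^2=|A_{ij}|^2\Big|\sum_{l\in S\setminus\{j\}}A_{il}\Big|^2\ge\tfrac12(|S|-1)^2y_i^2 .
\]
For $|S|\ge2$, \eqref{eq:key} now yields $\sum_{i\in T(S)}y_i^2\le2\kappa^2/(|S|-1)^2\le(K/|S|)^2$. The case $|S|=1$ is trivial. So (b) holds with $p=2$.

The first bound is trivial if $r<1$, and follows from \eqref{eq:c1} otherwise. For the second bound there are three cases.
\begin{itemize}
\item If $r<10$, then $s$ is bounded in terms of $\eps$. The unit vectors $c_{jj}\in\mathbb R^N$ satisfy $\|c_{jj}-c_{ll}\|_2^2\ge2/\kappa$, so comparing volumes gives $N\ge c_\eps\log n$.
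\item If $r\ge10$ and $\log n\le8\log(em)$, then $\log n/\log s\le20$ and \eqref{eq:c1} suffices.
\item If $r\ge10$ and $\log n>8\log(em)$, then \eqref{eq:c2} gives $N\ge r^3\log n/(160\log(em))$.\qedhere
\end{itemize}
\end{proof}

The uniqueness statements of \citet{OYDS} allow $\eps$ to approach $1$, in which case their hypothesis reduces to injectivity on sparse matrices. The first bound quantifies the resulting loss of conditioning: every design has $\kappa\ge\min\{n/(32N),\,s/(20N^{1/3})\}$.

\begin{thm}[Matching Design for RIP]\label{thm:ripup}
There is an $A$ with
\[
N\le C_\eps\min\Big\{\frac{s^3\log n}{\log s},\ n+s\log^4n\Big\}
\]
rows for which $B$ is weighted $(\eps,s)$-RIP.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:ripup}]
Let $\delta$ be a small constant multiple of $\eps$. Use \eqref{eq:two} with $\gamma=\delta/s$, and set $\omega_{jj}=1$ and $\omega_{jl}=\sqrt\gamma$ for $j\ne l$. Take $A_2$ from Lemma~\ref{lem:dense}(b). Take $A_1$ from Lemma~\ref{lem:code} with $Q=\lceil Cs/\delta^3\rceil$, where $C\ge1$ is the constant of that lemma.

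Applied to a matrix with one nonzero entry, Lemma~\ref{lem:code} and \eqref{eq:id} show that the diagonal columns of $B_1$ have pairwise inner products at most $\delta/s$. They are unit vectors by \eqref{eq:gram}. Now let $\|X\|_0\le s$ and
\[
\|\omega\circ X\|_2^2=\|X_d\|_2^2+\gamma\|X_o\|_2^2=1 .
\]
Gershgorin's theorem, Lemma~\ref{lem:code} and Cauchy--Schwarz give, respectively,
\[
\|B_1(X_d)\|_2^2=(1\pm\delta)\|X_d\|_2^2,\qquad
\|B_1(X_o)\|_2^2\le\delta^2\gamma\|X_o\|_2^2\le\delta^2,\qquad
\gamma|\Tr X|^2\le\delta .
\]
Hence $\|B_1(X)\|_2^2=\|X_d\|_2^2+O(\delta)$ and $\gamma\|B_2(X)\|_2^2=\gamma\|X_o\|_2^2+O(\delta)$. Their sum is $1+O(\delta)$, as required.

The number of rows is $Q^3\Lambda+O_\eps(s^2\log n)=O_\eps(s^3\log n/\log s)$. The same estimates hold with $A_1=I_n$, which gives the other bound.
\end{proof}

\begin{cor}[Optimal Sampling Rate for RIP]
Fix $\eps\in(0,1)$. If $2\le s\le\min\{n,\,n/\log^4n\}$, the least $N$ for which a weighted $(\eps,s)$-RIP lifted operator exists is
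\[
\Theta_\eps\big(\min\{n,\ s^3\log n/\log s\}\big).
\]
If $n\ge s^4$, it is $\Theta_\eps(s^3\log n/\log s)$.
\end{cor}

\subsection{Analysis of RIP-1}

Weights are again necessary.

\begin{thm}[Unweighted RIP-1]\label{thm:plain1}
If $B$ is unweighted $(\eps,s)$-RIP-1, then $\kappa\ge\frac\pi2\sqrt{\lfloor s/2\rfloor}$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:plain1}]
Let $m=\lfloor s/2\rfloor$. We have $\|u_l\|_2^2=\|c_{ll}\|_1\le1+\eps$. So there are signs $\sigma_l$ with $\|\sum_{l\le m}\sigma_lu_l\|_2^2\le(1+\eps)m$. Lemma~\ref{lem:star} with $j=n$ and Cauchy--Schwarz give
\[
(1-\eps)m\le\frac2\pi\Big\|\sum_{l\le m}\sigma_lc_{nl}\Big\|_1\le\frac2\pi(1+\eps)\sqrt m.\qedhere
\]
\end{proof}

\begin{thm}[Quadratic Lower Bound for RIP-1]\label{thm:rip1low}
Let $n\ge s^4$, and let $B$ be weighted $(\eps,s)$-RIP-1. Then $N\ge c_\eps s^2\log n/\log s$. If $\eps<1/3$, then $N\ge c_\eps s^2\log n$.
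\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:rip1low}]
Normalize so that $\|u_j\|_2=1$, and put $w_{ij}=|A_{ij}|$. Then $\|c_{jl}\|_1=\langle w_j,w_l\rangle\in(0,1]$.

\emph{The first bound.} Let $|S|\le\lfloor s/2\rfloor+1$ and $j\in S$. Averaging the lower bound in \eqref{eq:star} over random signs $z_l$ gives
\[
\sum_{l\in S\setminus\{j\}}\langle w_j,w_l\rangle\le\kappa\sum_iw_{ij}\Big(\sum_{l\in S}w_{il}^2\Big)^{1/2}.
\]
Sum over $j\in S$ and put $Y=\|\sum_{j\in S}w_j\|_2$. By Cauchy--Schwarz, $Y^2-|S|\le\kappa Y\sqrt{|S|}$, so $Y\le(\kappa+1)\sqrt{|S|}$. This is hypothesis (a) of Lemma~\ref{lem:count} with $K=(\kappa+1)^2$. It implies (b) with $p=1$ and a single color, because $Y^2\ge|S|^2\sum_i\min_{j\in S}w_{ij}^2$.

We conclude by the same three cases as in Theorem~\ref{thm:riplow}, with $r^2$ in place of $r^3$. In the first case we use $\|c_{jj}\|_1=1$ and $\|c_{jj}-c_{ll}\|_1\ge2/\kappa$. In the second we use $n/H\ge s^3$.

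\emph{The second bound.} We will find an index $j$ and a set of $O_\eps(N/s)$ rows on which many of the columns $c_{jl}$ still form an RIP-1 matrix.

Let $\alpha=1/\kappa>1/2$, $\delta=(2\alpha-1)/9$ and $m=\lfloor s/2\rfloor$. By the first bound we may assume that $s$ is large in terms of $\eps$. Since $n^{2/3}\ge s^2n^{1/6}$, we may also assume $N\le n^{2/3}$. Discard any zero rows, and draw a triple $(I,J,L)$ from the distribution
\[
P(i,j,l)=\frac{w_{ij}w_{il}}Z,\qquad Z=\sum_i\Big(\sum_jw_{ij}\Big)^2\ge\frac{n^2}N .
\]
We write $P(i\mid j)$ and so on for its conditional distributions. The law is symmetric in $J$ and $L$, and these are independent given $I$. With $v_{jl}=c_{jl}/\|c_{jl}\|_1$, we have $P(i\mid j,l)=|v_{jl}(i)|$.

Call $j$ \emph{typical} if $P(j)\ge\delta/n$. Then $J$ is typical with probability at least $1-\delta$. Since $P(j,l)\le1/Z$, a typical $j$ satisfies
\begin{equation}\label{eq:atom}
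P(l\mid j)\le\frac1{\delta n^{1/3}}\le\frac\delta m\qquad\text{for all }l,
\end{equation}
where the last inequality uses that $n\ge s^4$ and $s$ is large.

\emph{Step 1.} Fix a typical $j$. Let $q$ be the probability, given $J=j$, that $P(I\mid j,L)>\delta^2mP(I\mid j)$. We show that $q\ge\alpha-3\delta$.

Draw $L_1,\dots,L_m$ independently from the law of $L$ given $J=j$, together with independent random signs $\sigma_a$. Put $V=\sum_a\sigma_av_{jL_a}$. By \eqref{eq:atom}, each $L_a$ equals $j$ or another sample with probability at most $\delta$. Apply the triangle inequality to these terms and \eqref{eq:star} to the others. This gives
\[
\E\|V\|_1\ge m(\alpha-2\delta).
\]
For an upper bound, write $v_{jl}=v'_l+v''_l$, where $v'_l$ keeps the coordinates with $|v_{jl}(i)|\le\delta^2mP(i\mid j)$. Then $\E\|v''_{L_a}\|_1=q$. Since $\E|v_{jL_a}(i)|=P(i\mid j)$, we have $\E|v'_{L_a}(i)|^2\le\delta^2mP(i\mid j)^2$. Hence
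\[
\E\|V\|_1\le mq+\sum_i\big(m\,\E|v'_{L_1}(i)|^2\big)^{1/2}\le m(q+\delta).
\]
Comparing the two estimates gives $q\ge\alpha-3\delta$.

\emph{Step 2.} Conditional independence and Bayes' rule give
\[
P(I\mid L)=\frac{P(I\mid J,L)}{P(I\mid J)}\cdot\frac{P(L\mid J)}{P(L)}\cdot P(I).
\]
By Step 1, the first factor exceeds $\delta^2m$ with probability at least $\alpha-4\delta$. The second is below $\delta$ with probability at most $\delta$. The third is below $\delta/N$ with probability at most $\delta$. So $P(I\mid L)\ge\delta^4m/N$ with probability at least $\alpha-6\delta$, and by symmetry the same holds for $P(I\mid J)$. Hence there is a typical $j$ for which the set $T=\{i:P(i\mid j)\ge\delta^4m/N\}$ satisfies
\begin{equation}\label{eq:T}
\sum_{i\in T}P(i\mid j)\ge\alpha-7\delta,\qquad |T|\le\frac N{\delta^4m}.
\end{equation}

\emph{Step 3.} Let $\tilde v_l$ be the restriction of $v_{jl}$ to $T$. By \eqref{eq:T}, $\sum_lP(l\mid j)\|\tilde v_l\|_1\ge\alpha-7\delta$. So the indices $l$ with $\|\tilde v_l\|_1\ge\alpha-8\delta$ have conditional probability at least $\delta$. Let $U$ be the set of these indices other than $j$. Then $|U|\ge\delta^2n^{1/3}-1$ by \eqref{eq:atom}. For an $m$-sparse $z$ supported on $U$, subtracting the contribution of the rows outside $T$ from \eqref{eq:star} gives
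\[
\|z\|_1\ge\Big\|\sum_lz_l\tilde v_l\Big\|_1\ge\big(\alpha-(1-\alpha+8\delta)\big)\|z\|_1=\delta\|z\|_1 .
\]

Let $m'=\lfloor m/2\rfloor$. By \citet[Lemma~10.12]{FR}, $U$ has at least $(|U|/(4m'))^{m'/2}$ subsets of size $m'$ whose pairwise intersections have fewer than $m'/2$ elements. The corresponding sums of the $\tilde v_l$ lie in the $\ell_1$-ball of radius $m'$ in $\Ce^T$, at mutual distances at least $\delta m'$. Comparing volumes,
\[
\Big(\frac{|U|}{4m'}\Big)^{m'/2}\le\Big(1+\frac2\delta\Big)^{2|T|}.
\]
For large $s$ we have $|U|/(4m')\ge n^{1/13}$. Thus $|T|\ge c_\eps s\log n$, and \eqref{eq:T} gives $N\ge c'_\eps s^2\log n$.
\end{proof}

\begin{thm}[Matching Design for RIP-1]\label{thm:rip1up}
There is an $A$ with $N\le C_\eps s^2\log n$ rows for which $B$ is weighted $(\eps,s)$-RIP-1.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:rip1up}]
Let $\delta$ be a small constant multiple of $\eps$. Put $\rho=\delta/s$, $N=\lceil C\delta^{-2}\rho^{-2}\log(n/\delta)\rceil$ and $D=N\rho^2$. Choose the entries of $A$ independently, each being zero with probability $1-\rho$ and uniform on the unit circle otherwise. Say that a row \emph{contains} a set of indices if it is nonzero at all of them. With positive probability the following hold.
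\begin{enumerate}
\item[(i)] Each index is contained in $(1\pm\delta)N\rho$ rows, and each pair in $(1\pm\delta)D$ rows.
\item[(ii)] $\|\re(e^{\ii\theta}c_{jl})\|_1=(2/\pi+O(\delta))D$ for all $j\ne l$ and all $\theta$.
\item[(iii)] For any $t\le s$ distinct pairs, at least $(1-2\delta)tD$ rows contain one or more of them.
\end{enumerate}
All three follow from Chernoff's inequality and a union bound. For (ii), take $\theta$ in a $\delta$-net and extend to all $\theta$ by (i). For (iii), a given row contains one of the pairs with probability at least $t\rho^2-\binom t2\rho^3\ge(1-\delta)t\rho^2$. So the failure probability is at most $e^{-c\delta^2tD}$ for each of the at most $n^{2t}$ families.

Set $\omega_{jj}=N\rho$ and $\omega_{jl}=2D/\pi$ for $j\ne l$. Let $X$ be Hermitian with $\|X\|_0\le s$. By (i), (ii) and the triangle inequality, $\|B(X)\|_1\le(1+O(\delta))\|\omega\circ X\|_1$.

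For the lower bound, order the unordered pairs in the support of $X_o$ so that the moduli $x_1\ge x_2\ge\cdots$ of their entries decrease. Let $g_t$ be the number of rows containing both the $t$th pair and an earlier one. By (i) and (iii), $g_1+\dots+g_t\le3\delta tD$ for every $t$. Summation by parts gives $\sum_tg_tx_t\le3\delta D\sum_tx_t$. The $t$th pair contributes at most $2x_t$ in modulus to any row. In each row, keep the contribution of the first pair it contains and subtract those of the others. By (ii),
\[
\|B(X_o)\|_1\ge(1-O(\delta))\|\omega\circ X_o\|_1-4\sum_tg_tx_t\ge(1-O(\delta))\|\omega\circ X_o\|_1 .
\]

Let $V$ be the set of indices of the nonzero rows of $X$, so that $|V|\le s$. Call a row of $A$ \emph{crowded} if it contains two elements of $V$. By (i), each $j\in V$ lies in at most $2sD=2\delta N\rho$ crowded rows. The vector $B(X_o)$ vanishes outside the crowded rows. So the crowded rows contribute at least $\|B(X_o)\|_1-2\delta\|\omega\circ X_d\|_1$ to $\|B(X)\|_1$, and the other rows contribute at least $(1-3\delta)\|\omega\circ X_d\|_1$. The total is at least $(1-O(\delta))\|\omega\circ X\|_1$.
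\end{proof}

\subsection{Analysis of Mutual Coherence}

Coherence does not depend on the scaling of the columns, so weights play no role here.

\begin{thm}[A Welch Bound for Lifted Operators]\label{thm:welch}
Every $A\in\Ce^{N\times n}$ with $N<n$ satisfies
\[
\mu(B)\ge\Big(\frac{n-N}{N(n-1)}\Big)^{1/4}.
\]
For any $N$, if $n\ge s^4$ and the coherence condition of order $s$ holds, then $N\ge cs^4\log n/\log s$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:welch}]
We may assume $\mu=\mu(B)<1$ and $\|c_{jj}\|_2=1$. Then the vectors $v_j=u_j\circ u_j\in\Ce^N$ have unit norm. For $j\ne l$, using the coherence twice together with \eqref{eq:id},
\[
|\langle v_j,v_l\rangle|=|\langle c_{jl},c_{lj}\rangle|\le\mu\|c_{jl}\|_2^2=\mu\langle c_{jj},c_{ll}\rangle\le\mu^2 .
\]
By \citet{Welch}, among any $n$ unit vectors in $\Ce^N$ there are two whose inner product has squared modulus at least $(n-N)/(N(n-1))$. This proves the first claim.

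\citet{Alon} showed that a real $n\times n$ matrix with unit diagonal and off-diagonal entries at most $\nu$ in modulus, where $1/(2\sqrt n)\le\nu<1/4$, has rank at least $c\log n/(\nu^2\log(1/\nu))$. The real part of the Gram matrix of the $v_j$ has rank at most $2N$. Taking $\nu=1/(2s^2)\ge\mu^2$ proves the second claim.
\end{proof}

\begin{thm}[Designs With Small Coherence]\label{thm:cohup}
The coherence condition of order $s$ holds for some $A$ with
\[
N\le Cs^4\min\Big\{\log n,\ \Big(\frac{\log n}{\log s}\Big)^2\Big\}
\]
rows. Moreover, if $N\to\infty$, $N/n\to0$ and $n\le\frac12N^{3/2}$, then
\[
(1-o(1))N^{-1/4}\le\inf_{A\in\Ce^{N\times n}}\mu(B)\le(\sqrt2+o(1))N^{-1/4}.
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:cohup}]
Use \eqref{eq:two} with $A_2$ from Lemma~\ref{lem:dense}(a), and with maps satisfying $\ag(\{j,l\})\le\gamma^2d$ for all $j\ne l$. Diagonal columns of $B$ have squared norm $1+\gamma$, and the others have squared norm at least $\gamma$. By \eqref{eq:gram}, the code block contributes at most $\gamma^2$ to the inner product of two distinct columns. The dense block contributes $\gamma$ if both are diagonal, and at most $\gamma\nu$ in modulus otherwise. Hence
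\[
\mu(B)\le\max\Big\{\frac{\gamma^2+\gamma}{1+\gamma},\ \frac{\gamma^2+\gamma\nu}\gamma\Big\}=\gamma+\nu .
\]

For the first claim take $\gamma=\nu=1/(4s)$, so that the dense block has $O(s^2\log n)$ rows. By Chernoff's inequality, random maps with $Q=32s^2$ and $d=O(s^2\log n)$ meet the agreement bound. This gives $N=O(s^4\log n)$.

Alternatively, assign to the indices $j$ distinct polynomials $f_j$ of degree at most $D$ over a prime field $\mathbb F_q$, and let $h_t(j)=f_j(t)$ for $t\in\mathbb F_q$. This requires $n\le q^{D+1}$, and gives $d=Q=q$ and $\ag(\{j,l\})\le D$. With $D=\lceil\log n/\log s\rceil$ and $16s^2D\le q\le32s^2D$, we obtain $N=O(s^4D^2)$.

For the second claim, the lower bound is Theorem~\ref{thm:welch}. For the upper bound, take $D=2$ and a prime $q=(1-o(1))\sqrt N$ with $q^2\le N-N^{3/4}$. Then $n\le q^3$ for large $N$, and we may take $\gamma=\sqrt{2/q}$. The remaining rows allow $\nu=O(N^{-3/8}\sqrt{\log N})=o(\gamma)$.
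\end{proof}

The fourth power comes from the conjugate columns $c_{jl}$ and $c_{lj}$, both of which occur in the matrix used by \citet{OYDS}. One could instead write $B$ in real coordinates, with the nonzero vectors among $c_{jj}$, $\re c_{jl}$ and $\im c_{jl}$, $j<l$, as columns. If all $u_j\ne0$ and this matrix has coherence below $1/(2s-1)$, Gershgorin's theorem gives \eqref{eq:diag} and \eqref{eq:key} with $\kappa=3/2$. So this variant still requires $N\ge c\min\{n,s^3\}$.

\section{Conclusion and Discussion}

The three standard conditions of CS become polynomially more expensive after lifting, whatever the measurement vectors. For fixed $\eps$ and $n\ge s^4$, the optimal exponents of $s$ are $2$ for weighted RIP-1, $3$ for weighted RIP and $4$ for mutual coherence. Without weights, the two isometry conditions cannot be met at all for large $s$. A proof that CPRL succeeds with about $k^2$ measurements must therefore rest on something else, such as a dual certificate or a debiased operator.

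Three gaps remain. For RIP-1 with $\eps\ge1/3$, our bounds differ by a factor $\log s$. For coherence with $n$ superpolynomial in $s$, they differ by at most the same factor. Finally, in the regime of Theorem~\ref{thm:cohup}, we have located the constant in front of $N^{-1/4}$ only between $1$ and $\sqrt2$.

\end{document}
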